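# Coreset Spectral Clustering with a Multiplicative Normalised Cut Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coreset spectral clustering partitions a small reweighted subgraph and extends the labels to the input graph. Jourdan, Schwartzman, Macgregor and Sun proved that this preserves approximation ratios for a kernel $k$-means objective. That objective differs from the normalised cut by an additive term, which is often so large that every partition meets the guarantee. We prove the guarantee for the normalised cut itself, on every weighted graph: an $\alpha$-approximation on our coreset graph gives a $(1+\varepsilon)\alpha$-approximation on the input, however small the optimum is. Construction and labelling take nearly linear time, independent of the number $k$ of clusters. For an unweighted graph of minimum degree $\delta$ and fixed $\varepsilon$, the coreset graph has $\tilde O(n/\delta)+O(k)$ vertices. A polynomial-time variant has $\tilde O(k)$ vertices on every instance where the earlier guarantee is not vacuous.

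## 1 Introduction

Spectral clustering looks for a $k$-partition $\Pi$ of a graph $G$ with a small normalised cut $\mathrm{NC}(G,\Pi)$, the average conductance of its parts. This problem can be rewritten as weighted kernel $k$-means (Dhillon et al., 2004). Jourdan et al. (2025) used the connection to cluster only a small *coreset graph*. Their Theorem 1 turns an $\alpha$-approximation on that graph into an $\alpha\frac{1+\varepsilon}{1-\varepsilon}$-approximation on $G$.

The ratio in that theorem is measured in a trace form of the objective. Let $A$ and $D$ be the adjacency and degree matrices, and let $P=D^{-1}A$. The reduction needs a shift $\sigma\in[0,1]$ with $A+\sigma D\succeq0$. Writing $t=\mathrm{Tr}\,P+\sigma n$, the objective being approximated is

$$J(\Pi)=t-(1+\sigma)k+k\cdot\mathrm{NC}(G,\Pi).$$

The two objectives have the same minimisers, but their approximation ratios are very different. Since $0\le \mathrm{NC}\le1$, every partition is a $(1+\varepsilon)$-approximation for $J$ once $t\ge2k+k/\varepsilon$. A simple $d$-regular graph needs $\sigma\ge1/d$, so this happens as soon as $n/d\ge 2k+k/\varepsilon$. Smaller $k$-means coresets do not change this.

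In this paper we keep the form of the coreset graph, change how it is sampled and how the labels are extended, and remove the additive term.

### 1.1 Our results

Our bounds use two parameters,

$$\Gamma=\sum_v\max_uP(u,v)\qquad\text{and}\qquad\tau=\mathrm{Tr}\,P^2\le\Gamma .$$

An unweighted graph of minimum degree $\delta$, such as a $\delta$-nearest neighbour graph, has $\Gamma\le n/\delta$.

**A guarantee for the normalised cut.** In Section 4 we construct, in nearly linear time, a reweighted induced subgraph with $\tilde O(\Gamma\varepsilon^{-15})+O(k/\varepsilon)$ vertices. Theorem 1 in Section 5 shows that an $\alpha$-approximation for $\mathrm{NC}$ on this graph extends, in nearly linear time, to a $(1+\varepsilon)\alpha$-approximation for $\mathrm{NC}$ on $G$. No semidefiniteness, spectral gap or balance assumption is needed.

**Size controlled by the spectrum.** Theorem 2 replaces $\Gamma$ by $\tau$, in polynomial time. The eigenvalues of $P+\sigma I$ lie in $[0,2]$, so $\tau\le\mathrm{Tr}(P+\sigma I)^2\le2t$. Hence, whenever the guarantee for $J$ excludes even one partition, $\tau=O(k/\varepsilon)$ and our coreset graph has size nearly linear in $k$.

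| Result | Objective | Vertices |
|---|---|---|
| Jourdan et al. (2025) | $J$ | $\tilde O(k^2\varepsilon^{-4})$ |
| Using Prabhu et al. (2026) | $J$ | $\tilde O(k\varepsilon^{-3})$ |
| Theorem 1 | $\mathrm{NC}$ | $\tilde O(\Gamma\varepsilon^{-15})+O(k/\varepsilon)$ |
| Theorem 2 | $\mathrm{NC}$ | $\tilde O(\tau\varepsilon^{-16})+O(k/\varepsilon)$ |

**Limitations.** The powers of $1/\varepsilon$ are large, and we report no experiments. The size depends on the graph, and the end of Section 5 explains why some such dependence should be expected. When $t<(1+\sigma)k$ the additive term is negative, and our results do not imply the earlier bound for $J$.

## 2 Related work

Earlier reductions in the number of vertices work either in kernel space or directly on the graph.

In kernel space, Jourdan et al. (2025) use the coresets of Jiang et al. (2024), and their approach has since been made dynamic (*Fully Dynamic Coreset Spectral Clustering*, ICML 2026). The optimal size of a strong $k$-means coreset is $\tilde\Theta(k\varepsilon^{-2}\min\{\sqrt k,\varepsilon^{-2}\})$; see Huang et al. (2024). Prabhu et al. (2026) showed that $\tilde O(k\varepsilon^{-3})$ points preserve approximation ratios. Applied to the graph kernel, these coresets control $J$.

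On graphs, the closest results are those of Feige and Schechtman (2002), Barak et al. (2011) and Bhaskara et al. (2018). They show that a random induced subgraph on $\tilde O(n/d)$ vertices preserves the maximum cut, and related objectives, at average degree $d$. Their errors are proportional to the total edge weight, so they do not control sparse cuts. Kawarabayashi and Thorup (2019) contract a simple graph to $\tilde O(n/\delta)$ vertices while keeping its non-trivial minimum cuts. Approximation schemes for two-way sparsest cut are known under spectral assumptions (Guruswami and Sinop, 2013) and for linear minimum degree (Deguchi et al., 2026).

We borrow several ideas. Sampling and reweighting the vertices of an independent set is the method of Andoni et al. (2014) for quasi-bipartite sparsifiers. Their size depends on the number of remaining vertices, which here is about $n$. Our scores are smoothed versions of the effective resistances of Spielman and Srivastava (2011), and are computed in the same way. Our union bound follows the cut counting of Karger (1999). The use of dual Sudakov bounds to analyse sampling goes back to Bourgain et al. (1989).

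## 3 Preliminaries

A graph $G$ on $n$ vertices is a symmetric nonnegative matrix $A$ with $m$ nonzero entries and degrees $d_v=\sum_uA_{uv}>0$. Loops are allowed. For $X\subseteq V$, let $\mathrm{vol}(X)=\sum_{v\in X}d_v$, let $\mathrm{cut}(X)$ be the weight of the edges leaving $X$, and let $\Phi_G(X)=\mathrm{cut}(X)/\mathrm{vol}(X)$. We set $\Phi_G(\emptyset)=1$.

**Definition 1 (normalised cut).** A *labelling* $\Pi=\{\pi_j\}_{j=1}^k$ divides $V$ into $k$ disjoint sets, and is a *$k$-partition* if none is empty. Its cost is $\mathrm{NC}(G,\Pi)=\frac1k\sum_j\Phi_G(\pi_j)$. The least cost of a $k$-partition is $\mathrm{OPT}(G)$.

**Parameters.** Let $N=\mathrm{vol}(V)/\min_vd_v\ge n$. The notation $\tilde O$ hides powers of $\log N$, and running times count arithmetic operations. We may assume that $\varepsilon$ is below a small constant, that $q=1/\varepsilon$ is an integer, and that $n>k/\varepsilon$, since otherwise $G$ is its own coreset. For a large constant $K_0$, put

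$$\Lambda=\lceil\log_2N\rceil+4,\qquad\theta=\varepsilon^2/\Lambda,\qquad M=K_0\Lambda\theta^{-7}.$$

An event holds *with high probability* (whp) if it fails with probability at most $e^{-K\Lambda}$. Here $K$ can be made any constant by increasing $K_0$ and the numbers of repetitions. We take union bounds over $N^{O(1)}$ such events without comment.

**Definition 2 (loss).** Consider a randomised procedure that turns a labelling $\Pi$ of $G$ into a labelling $\Pi'$ of a possibly random graph $G'$. It has *loss* $\lambda$ if, for every $\Pi$, some event $\mathcal A$ of high probability satisfies $\mathbb E[1_{\mathcal A}\mathrm{NC}(G',\Pi')]\le\lambda\,\mathrm{NC}(G,\Pi)$.

By conditioning on successive outputs, losses multiply under composition.

**Energy.** For $h:V\to\mathbb R$, put

$$\|h\|^2=\sum_vd_vh(v)^2,\qquad\mathcal E_v(h)=\sum_uA_{uv}(h(u)-h(v))^2,\qquad\mathcal E(h)=\tfrac12\sum_v\mathcal E_v(h).$$

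The operator $P$ is self-adjoint for $\|\cdot\|$, with spectrum in $[-1,1]$. Hence $\mathcal E(Ph)\le\mathcal E(h)$ and $\|h-Ph\|^2\le2\mathcal E(h)$. Let $\mathcal H$ be the space of functions modulo those constant on components, with Euclidean norm $\sqrt{\mathcal E}$. We write $\mathbb E_v$ and $\mathrm{Var}_v$ for mean and variance over $u\sim P(v,\cdot)$. Note that $d_v\mathrm{Var}_v(h)\le\mathcal E_v(h)$.

We use three known results.

**Fact 1** (matrix Freedman inequality; Tropp, 2011). *Let $X_i$ be a finite adapted sequence of positive semidefinite $r\times r$ matrices with $\|X_i\|\le R$ and $\sum_i\mathbb E[X_i\mid\text{past}]\preceq\mu I$. For $\lambda>0$ and $0<\eta\le1$, with probability at least $1-2re^{-\lambda}$,*
$$\Big\|\sum_i\big(X_i-\mathbb E[X_i\mid\text{past}]\big)\Big\|\le\sqrt{2R\mu\lambda}+R\lambda\le\eta\mu+2R\lambda/\eta.$$

**Fact 2** (dual Sudakov inequality; Pajor and Tomczak-Jaegermann, 1986). *Let $F_1,\dots,F_n$ be positive semidefinite quadratic forms on a Euclidean space, each of trace at most $s$. The ball of squared radius $c$ can be divided into $\exp(O(cs\log(2n)/\eta^2))$ classes so that $F_i(x-x')\le\eta^2$ for all $i$ and all $x,x'$ in one class.*

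This is the usual inequality for the seminorm $\max_i\sqrt{F_i}$, whose Gaussian mean is $O(\sqrt{s\log(2n)})$.

**Fact 3** (Young, 2014). *Given a feasible system $x\ge0$, $Cx\ge c$, $Bx\le b$ with nonnegative coefficients, $z$ of them nonzero, one can find $x\ge0$ with $Cx\ge c$ and $Bx\le(1+\theta)b$ in time $O(z\theta^{-2}\log z)$.*

## 4 Fast coreset construction

Sampling all vertices at once can destroy a sparse cut, because an edge survives only if both ends do. We therefore sample one independent set at a time, and recompute the probabilities after each round.

Let $\xi$ be a standard Gaussian vector in $\mathcal H$. Define

$$\gamma_v=\max_uP(u,v),\qquad\ell_v=\mathbb E\,\mathcal E_v(P\xi),\qquad s_v=\gamma_v+\ell_v.$$

The following lemma is proved in Appendix A.

**Lemma 4.1.** *For all $v$ and $h$, we have $\mathcal E_v(Ph)\le\ell_v\mathcal E(h)$ and $d_v\mathrm{Var}_v(h)\le4s_v\mathcal E(h)$. Numbers $\hat s_v\ge s_v$ with $\sum_v\hat s_v=O(\Gamma)$ can be computed whp in time $\tilde O(m)$.*

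### 4.1 One round of sampling

In this subsection $G$ is any graph whose volume is at most $2N$ times its minimum degree. Let $T$ be a set spanning no edge or loop, and let $Ms_v\le p_v<1$ for $v\in T$. Independently for $v\in T$, set $\rho_v=1/p_v$ with probability $p_v$, and $\rho_v=0$ otherwise. The graph $G'$ is obtained by multiplying the edges at $v$ by $\rho_v$ and deleting the vertices with $\rho_v=0$.

Put $w_v=d_v/p_v$, so that

$$s_v/d_v\le1/(Mw_v).\tag{1}$$

For a power of two $w$, the *stratum* of weight $w$ is $S=\{v\in T:w/2<w_v\le w\}$. Since $d_v=\sum_ud_uP(u,v)\le\gamma_v\mathrm{vol}(V)$, we have $d_v\le w_v\le\mathrm{vol}(V)$. So there are at most $\Lambda$ nonempty strata. For $S\subseteq T$, write

$$\mu_S(\psi)=\sum_{v\in S}d_v\psi(v),\qquad\mu'_S(\psi)=\sum_{v\in S}\rho_vd_v\psi(v),$$

identifying sets with their indicators.

For $Z\subseteq V\setminus T$, let $f_Z(v)=\sum_{u\in Z}P(v,u)$, and let $\mathrm{cut}_0(Z)$ be the weight between $Z$ and $V\setminus(T\cup Z)$. Let $h_Z$ equal $1_Z$ outside $T$ and $f_Z$ on $T$. Its energy is

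$$Q(Z)=\mathcal E(h_Z)=\mathrm{cut}_0(Z)+\mu_T\big(f_Z(1-f_Z)\big).$$

**Counting boundaries.** Sets of small energy can have many different profiles $f_Z$, for example when $G$ has many components. There are few profiles once the values $0$ and $1$ are identified.

**Lemma 4.2.** *Let $S$ be a stratum of weight $w$, and let $c>0$. The sets $Z$ with $Q(Z)\le c$ can be divided into $\exp(O(\Lambda c/(Mw\theta^4)))$ classes so that, for $Z,Z'$ in one class,*
$$\mathrm{dist}\big(f_Z(v)-f_{Z'}(v),\mathbb Z\big)\le\theta\quad\text{for all }v\in S.$$

*Proof.* Let $\eta=\theta^2/100$. Associate with $Z$ the function $g=Ph_Z$, which takes values in $[0,1]$. Primes denote the corresponding objects for $Z'$.

For $v\in S$, the form $h\mapsto\mathrm{Var}_v(Ph)$ on $\mathcal H$ has trace at most $\ell_v/d_v\le2/(Mw)$. Use Fact 2 to divide the sets so that $\mathrm{Var}_v(g-g')\le\eta^2$ within a class, for all $v\in S$. Fix a class, and let $g_0$ be the function of one of its members.

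On $V\setminus T$, define $e=1_Z-g$ and $\omega=g(1-g)$. We have $\omega\le|e|$ and $\|e\|^2\le\|h_Z-Ph_Z\|^2\le2c$. So each of $e$, $\omega$ and $\omega(g-g_0)$ has squared norm at most $2c$. With respect to $\|\cdot\|$, the form $\chi\mapsto(\mathbb E_v\chi)^2$ has trace

$$\sum_u\frac{P(v,u)^2}{d_u}=\sum_u\frac{P(v,u)P(u,v)}{d_v}\le\frac{\gamma_v}{d_v}\le\frac2{Mw}.$$

Apply Fact 2 three more times, so that within a class the $\mathbb E_v$-means of each of these three functions agree up to $\eta$. The number of classes is as claimed.

Take $Z,Z'$ in one class and $v\in S$. Put $a=\mathbb E_v(g-g_0)$, $a'=\mathbb E_v(g'-g_0)$ and $\Delta=\mathrm{dist}(a-a',\mathbb Z)$. Since $f_Z(v)=\mathbb E_vg+\mathbb E_ve$, the difference $f_Z(v)-f_{Z'}(v)$ is within $\eta$ of $a-a'$.

The variance bound gives $|\mathbb E_v[\omega(g-g_0)]-a\,\mathbb E_v\omega|\le\eta$, and likewise for $Z'$. Hence $|a\,\mathbb E_v\omega-a'\,\mathbb E_v\omega'|\le3\eta$. As $|a'|\le1$,

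$$\Delta\,\mathbb E_v\omega\le|a-a'|\,\mathbb E_v\omega\le4\eta.$$

Also $\mathrm{dist}(g,\mathbb Z)\le2\omega$ pointwise, so

$$\Delta\le\mathbb E_v\big[\,|a-a'-(g-g')|+2\omega+2\omega'\,\big]\le3\eta+4\,\mathbb E_v\omega.$$

Multiplying by $\Delta\le1/2$ gives $\Delta^2\le18\eta$. Thus $\Delta+\eta\le\theta$. ∎

**Bands.** Fix a stratum $S$ of weight $w$, and put $c_*=\theta Mw/16$. For each $i\ge1$, fix the classes of Lemma 4.2 for $c=2^ic_*$, and a representative of each class. If $2^{i-1}c_*<Q(Z)\le2^ic_*$ and $Z^*$ represents $Z$ at scale $i$, the *bands* of $Z$ are

$$B_t(Z)=\{v\in S:t\theta\le f_{Z^*}(v)<(t+1)\theta\},\qquad t=2,\dots,1/\theta-3.$$

If $Q(Z)\le c_*$, all bands are empty. In that case Lemma 4.1 and (1) give $f_Z(1-f_Z)=\mathrm{Var}_v(h_Z)\le\theta/2$ on $S$. In both cases,

$$(t-1)\theta\le f_Z\le(t+2)\theta\ \text{ on }B_t(Z),\qquad\min\{f_Z,1-f_Z\}\le3\theta\ \text{ on the rest of }S.\tag{2}$$

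In particular $\theta\le f_Z\le1-\theta$ on the bands. The bands do not depend on the sample, and are used only in the analysis.

**Lemma 4.3.** *Whp, the following hold for every stratum $S$.*

- **(S1)** *$\big|\sum_{v\in S}(\rho_v-1)A_{uv}\big|\le\theta d_u$ for every $u\notin T$.*
- **(S2)** *$\big|(\mu'_S-\mu_S)(f_Z(1-f_Z))\big|\le\theta Q(Z)$ for every $Z$.*
- **(S3)** *$|\mu'_S(B)-\mu_S(B)|\le3\theta\sum_jQ(Z_j)$ for every finite family $(Z_j)$ and every union $B$ of some of their bands.*

*Proof.* For (S1), apply Fact 1 to the terms $\rho_vA_{uv}\le\gamma_vd_u/p_v\le d_u/M$.

For (S2), apply it to the forms $\rho_vd_v\mathrm{Var}_v$ on $\mathcal H$. Each has norm at most $4/M$ by Lemma 4.1. Their means sum to at most $\mathcal E$, because $T$ is independent. Then evaluate at $h_Z$.

For (S3), let an *atom* consist of a scale $i$, a class at that scale, and a set of band indices. It determines a subset of $S$. There are $\exp(O(\Lambda2^i/\theta^3))$ atoms of scale $i$. Give each the weight $\lambda=K_1\Lambda2^i/\theta^3$, with $K_1$ so large that $\sum e^{-\lambda}\le e^{-K\Lambda}$ over all atoms. The sum of $e^{-\sum\lambda}$ over all nonempty finite sets of atoms is then at most $2e^{-K\Lambda}$.

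By Fact 1 with $R=w$ and $\eta=\theta^2$, whp every union $B$ of atoms satisfies

$$|\mu'_S(B)-\mu_S(B)|\le\theta^2\mu_S(B)+2w\theta^{-2}\sum\lambda.$$

The set $B$ in (S3) needs at most one atom for each $Z_j$, and the scale of that atom satisfies $2^i\le32Q(Z_j)/(\theta Mw)$. For $K_0\ge64K_1$, the last term is therefore at most $\theta\sum_jQ(Z_j)$. Finally, $f_Z(1-f_Z)\ge\theta/2$ on the bands of $Z$, so $\mu_S(B)\le2\sum_jQ(Z_j)/\theta$. ∎

We call a round *good* if (S1)–(S3) hold. In a good round, each degree outside $T$ changes by a factor $1\pm\varepsilon^2$.

### 4.2 The coreset graph

> **Algorithm 1: ConstructCoreset**
>
> 1. Compute the scores $\hat s_v$ of $G$. Let $F$ consist of the vertices with $\hat s_v>1/M$, together with any $k/\varepsilon$ vertices. Set all $\rho_v=1$.
> 2. Put each vertex outside $F$ into one of $T_1,\dots,T_q$, uniformly and independently. Obtain $G_0$ by deleting all edges and loops inside each $T_i$.
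> 3. For $i=1,\dots,q$: compute the scores $\hat s_v$ of $G_{i-1}$, and set $p_v=\min\{1,M(\hat s_v+\gamma_v(G))\}$ for $v\in T_i$. Obtain $G_i$ by a round of sampling on $T=\{v\in T_i:p_v<1\}$.
> 4. Return the graph $H$ on $V'=\{v:\rho_v>0\}$ with weights $\rho_u\rho_vA_{uv}$.

The algorithm stops and fails if a vertex becomes isolated. Its output has the form $W_HK_G(V')W_H$ used by Jourdan et al., with $K_G=D^{-1}AD^{-1}$ and $W_H=\mathrm{Diag}(\rho_vd_v)$. We measure conductance in $H$ using the degrees of $H$ itself. The next lemma is proved in Appendix A.

**Lemma 4.4.** *Algorithm 1 takes time $\tilde O(m/\varepsilon)$. Whp:*

1. *The edges deleted in Step 2 carry an $O(\varepsilon)$ fraction of every degree and of every cut of $G$.*
2. *Every round meets the assumptions of Section 4.1 and is good.*
3. *$k/\varepsilon\le|V'|\le O(\Lambda^8\Gamma\varepsilon^{-15}+k/\varepsilon)$.*
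4. *$G_q$ is a subgraph of $H$, and each $v\in V'$ has degree $(1\pm O(\varepsilon))\rho_vd_v$ in both.*

## 5 Coreset spectral clustering

We extend a labelling of $H$ by undoing the rounds in reverse order. Each step solves a linear program and rounds its solution.

**Undoing one round.** Use the notation of Section 4.1, and let $\{Y_j\}$ be a labelling of $G'$. Put $Z_j=Y_j\setminus T$ and $f_j=f_{Z_j}$, so that $\sum_jf_j=1$ on $T$. Let $c_j$ and $a_j$ be the cut and the volume of $Y_j$ in $G'$. Call $v\in Y_j\cap T$ *stray* if $f_j(v)<10\theta$, and let $z_j$ be the $\mu'_T$-mass of the stray vertices of $Y_j$.

We keep the labels outside $T$. If $v\in T$ receives label $j$ with probability $x$, its expected contribution to the $j$th cut is $d_v\kappa(x,f_j(v))$, where

$$\kappa(x,f)=x(1-f)+(1-x)f.$$

The program has a variable $x_j(v)\ge0$ whenever $v\in T$ and $f_j(v)\ge\theta$; all other $x_j(v)$ are zero. It also has variables $x_*(v)\ge0$ for unassigned mass. The constraints are

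$$\begin{aligned}
x_*(v)+\textstyle\sum_jx_j(v)&=1&&(v\in T),&&\text{(L0)}\\
\mathrm{cut}_0(Z_j)+\mu_T(\kappa(x_j,f_j))&\le c_j-z_j+\beta c_j&&(1\le j\le k),&&\text{(L1)}\\
\mathrm{vol}_G(Z_j)+\mu_T(x_j)&\ge a_j-z_j-\beta a_j&&(1\le j\le k),&&\text{(L2)}\\
\mu_T(x_*)&\le\textstyle\sum_j(z_j+\beta c_j).&&&&\text{(L3)}
\end{aligned}$$

**Lemma 5.1.** *Let $\beta=K_2\varepsilon^2$ for a large absolute constant $K_2$. After a good round, the program is feasible for every labelling of $G'$.*

*Proof.* Define $r(x,f)=x(1-f)^2+(1-x)f^2$. Then

$$\kappa(x,f)=f(1-f)+r(x,f),\qquad r(x,f)=f^2+x(1-2f).\tag{3}$$

Let $y_j$ be the indicator of $Y_j\cap T$, and $y_j^\circ$ that of its non-stray vertices. We have $c_j=\mathrm{cut}_0(Z_j)+\mu'_T(\kappa(y_j,f_j))$. Together with (S1) and (S2), this gives

$$Q(Z_j)\le2c_j,\qquad z_j\le2c_j,\qquad c_j\le a_j,\qquad\mathrm{vol}_G(Z_j)\le2a_j.$$

We construct $x$ on one stratum $S$ at a time, and write $\mu,\mu'$ for $\mu_S,\mu'_S$. Let $B_{j,t}=B_t(Z_j)$, and call this band *high* if $t\ge8$. Let $D_j$ be the set of vertices of $S$ that lie in no band of $Z_j$ and have $f_j\ge1-3\theta$. By (2) and $\sum_jf_j=1$:

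- the sets $D_j$ are disjoint from each other and from every high band;
- on $S$, outside $D_j$ and the high bands of $Z_j$, we have $f_j\le9\theta$ and hence $y_j^\circ=0$.

Let $\tilde f_j$ equal $t\theta$ on $B_{j,t}$, and $0$ outside the bands. The function $\tilde f_j^2$ is an average of indicators of unions of bands, so (S3) gives

$$|\mu(\tilde f_j^2)-\mu'(\tilde f_j^2)|\le6\theta c_j.\tag{4}$$

*The assignment.* Set $x_j=1$ on $D_j$. Give each high band the demand $b_{j,t}=\mu'(y_j^\circ1_{B_{j,t}})$. A vertex $v$ has supply $d_v$, which it can share among the high bands containing it. For each $j$, add a dummy supply of $6\theta c_j$ that can serve the bands of $Z_j$.

Any collection of high bands, with union $B$, has total demand at most $\mu'(B)$. By (S3), this is at most $\mu(B)$ plus the dummy supplies of the labels involved. The fractional form of Hall's theorem shows that all demands can be met. On $B_{j,t}$, let $d_vx_j(v)$ be the amount that $v$ sends to this band, and set $x_j=0$ elsewhere outside $D_j$. Then

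$$\mu(x_j1_{B_{j,t}})\le b_{j,t},\qquad\sum_{t\ge8}\big(b_{j,t}-\mu(x_j1_{B_{j,t}})\big)\le6\theta c_j.\tag{5}$$

Define $x_*$ by (L0).

*Cuts.* Outside the bands of $Z_j$,
$$r(x_j,f_j)=\min\{f_j,1-f_j\}^2\le6\theta f_j(1-f_j),$$
which contributes $O(\theta c_j)$ to $\mu(r(x_j,f_j))$.

On the bands, (2) gives $|f_j-\tilde f_j|\le2\theta$, $\tilde f_j\le3f_j$ and $1-\tilde f_j\le3(1-f_j)$. So for every $x\in[0,1]$,

$$|r(x,f_j)-r(x,\tilde f_j)|\le8\theta\,\kappa(x,f_j).$$

By (3), (4) and (5), the $\mu$-integral of $r(x_j,\tilde f_j)$ over the bands is within $12\theta c_j$ of the $\mu'$-integral of $r(y_j^\circ,\tilde f_j)$ over the bands. Moreover $\mu'(\kappa(y_j^\circ,f_j))\le c_j$ and $\mu(\kappa(x_j,f_j))\le2c_j+\mu(r(x_j,f_j))$. Therefore

$$(1-8\theta)\,\mu(r(x_j,f_j))\le\mu'(r(y_j^\circ,f_j))+O(\theta c_j).$$

The right side is $O(c_j)$, so the factor $1-8\theta$ can be absorbed in the error term. Also, $r(y_j^\circ,f_j)\le r(y_j,f_j)-(1-20\theta)(y_j-y_j^\circ)$. Adding (S2) and summing over the at most $\Lambda$ strata proves (L1).

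*Volumes.* Summing (S1) over $u\in Z_j$ gives $|\mu(f_j)-\mu'(f_j)|\le2\theta a_j$. With (S2), we get $|\mu(f_j^2)-\mu'(f_j^2)|=O(\theta a_j)$. By (2), on $S$ we have

$$|f_j^2-1_{D_j}-\tilde f_j^2|\le8\theta f_j.$$

Both $\mu(f_j)$ and $\mu'(f_j)$ are at most $2a_j$. So (4) yields $|\mu(D_j)-\mu'(D_j)|=O(\theta a_j)$, and (5) then gives $\mu(x_j)\ge\mu'(y_j^\circ)-O(\theta a_j)$. Summing over strata, and using (S1) for the volume of $Z_j$, proves (L2).

*Unassigned mass.* Let $W=S\setminus\bigcup_jD_j$. We claim that

$$\mu(W)\le\mu'(W)+O(\theta)\sum_jc_j.\tag{6}$$

Let $W_0\subseteq W$ consist of the vertices in no high band. On $W_0$ all $f_j$ are at most $9\theta$, so $\mu(W_0)\le2\sum_j\mu(f_j(1-f_j))\le4\sum_jc_j$.

Form $Z$ by including each $Z_j$ independently with probability $1/2$. For every outcome, $Q(Z)\le\sum_jQ(Z_j)$, because both terms of $Q$ are subadditive. For $v\in W_0$, the value $f_Z(v)$ has mean $1/2$ and variance at most $9\theta/4$. By Chebyshev's inequality, we can fix $Z$ so that $f_Z\in[1/4,3/4]$ on all but a $36\theta$ fraction of the $\mu$-mass of $W_0$.

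Let $B$ be the union of all high bands $B_{j,t}$ and of the bands $B_t(Z)$ with $t\theta\in[1/5,4/5]$. On each $D_j$, the function $f_Z$ is within $3\theta$ of $0$ or $1$, so $B\subseteq W$. By the choice of $Z$, we have $\mu(W\setminus B)=O(\theta)\sum_jc_j$. Applying (S3) to $B$ proves (6).

Every sampled vertex of $W$ is either stray or counted in a demand. By (5) and (6),

$$\mu(x_*)\le\mu(W)-\sum_{j,t}b_{j,t}+6\theta\sum_jc_j\le\sum_j\mu'(y_j-y_j^\circ)+O(\theta)\sum_jc_j.$$

Summing over strata proves (L3). ∎

**Rounding.** The volume of a small cluster need not concentrate. However, a vertex heavy enough to prevent concentration has almost none of its weight going into that cluster, and Jensen's inequality handles it. The next lemma, proved in Appendix A, makes this precise. Write $[c:a]=\min\{1,c/a\}$, with $[c:0]=1$.

**Lemma 5.2.** *Fix $Z\subseteq V\setminus T$. Let $(C_v,U_v)_{v\in T}$ be independent pairs of nonnegative random variables with $U_v\le w_v$. Suppose that, for each $v$, either $U_v\equiv0$, or $C_v=b_v+b'_vU_v$ for constants $b_v\ge0$ and $1-2f_Z(v)\le b'_v\le1$. Put $C=\mathrm{cut}_0(Z)+\sum_vC_v$ and $U=\mathrm{vol}_G(Z)+\sum_vU_v$. Then some event $\mathcal A$ of high probability satisfies*
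$$\mathbb E\big[1_{\mathcal A}\,[C:U]\big]\le(1+O(\theta))\,[\mathbb EC:\mathbb EU].$$

**Lemma 5.3.** *(a) Sampling $G'$ and restricting a labelling of $G$ to it has loss $1+O(\varepsilon^2)$.*

*(b) After a good round, labellings of $G'$ can be turned into labellings of $G$ with loss $1+O(\varepsilon^2)$, in time $\tilde O(m\theta^{-3})$.*

*Proof.* (a) For a part $X$, take $Z=X\setminus T$. Let $(C_v,U_v)$ be $\rho_vd_v(1-f_Z(v),1)$ if $v\in X$, and $\rho_vd_v(f_Z(v),0)$ otherwise. Then $[\mathbb EC:\mathbb EU]=\Phi_G(X)$. The restricted part has cut $C$, and by (S1) its volume is at least $(1-\varepsilon^2)U$. Apply Lemma 5.2.

(b) In (L1), write $1-x_j(v)$ as the sum of the other variables of $v$. The program is then a packing and covering system. It has $O(m/\theta)$ nonzero coefficients, since each vertex has at most $1/\theta+1$ variables. Apply Fact 3, and rescale the variables of each vertex to sum to one. The result satisfies (L0)–(L3) with $2\beta$ in place of $\beta$.

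Put $\bar z_j=z_j+2\beta c_j$. Share each $x_*(v)$ among the labels in proportion to $\bar z_j$; if all $\bar z_j$ vanish, then so does $x_*$. Label the vertices of $T$ independently with the resulting probabilities.

Let $C$ and $U$ be the cut and the volume of the $j$th part. By (L3), this part receives mass $\zeta\le\bar z_j$ from $x_*$. That adds $\zeta$ to its expected volume and at most $\zeta$ to its expected cut. Since $\mathbb EC\le\mathbb EU$,

$$[\mathbb EC:\mathbb EU]\le[\mathbb EC+\bar z_j-\zeta:\mathbb EU+\bar z_j-\zeta]\le[(1+4\beta)c_j:(1-2\beta)a_j].$$

The last expression is at most $(1+O(\varepsilon^2))\Phi_{G'}(Y_j)$. Now apply Lemma 5.2, with $U_v=d_v1[v\text{ has label }j]$ and $C_v=d_vf_j(v)+(1-2f_j(v))U_v$. ∎

**Empty parts.** To *fill* a labelling, repeat the following while some part is empty: take a part with the most vertices, and move its vertex of least degree to the empty part.

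> **Algorithm 2: Coreset spectral clustering for NC**
>
> 1. Compute $H$ and $G_0,\dots,G_q$ with Algorithm 1.
> 2. Let $\Pi$ be the $k$-partition of $H$ returned by the given clustering algorithm.
> 3. Regard $\Pi$ as a labelling of $G_q$. Apply Lemma 5.3(b) to rounds $q,\dots,1$, and fill the resulting labelling of $G$.
> 4. Repeat Step 3 independently $O(\Lambda/\varepsilon)$ times, and return the cheapest result $\Pi'$.

We can now state the main result.

**Theorem 1.** *Let $G$ be any graph, $k\le n$ and $0<\varepsilon<1$. Run Algorithm 2 with $\varepsilon$ divided by a suitable constant. With probability at least $0.9$, the graph $H$ has $\tilde O(\Gamma\varepsilon^{-15})+O(k/\varepsilon)$ vertices, and:*

1. *$\mathrm{OPT}(H)\le(1+\varepsilon/3)\,\mathrm{OPT}(G)$.*
2. *For every $k$-partition $\Pi$ of $H$, Steps 3 and 4 whp return a $k$-partition $\Pi'$ with $\mathrm{NC}(G,\Pi')\le(1+\varepsilon/3)\,\mathrm{NC}(H,\Pi)$.*

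*In particular, if Step 2 returns an $\alpha$-approximation, then*
$$\mathrm{NC}(G,\Pi')\le(1+\varepsilon)\,\alpha\cdot\mathrm{OPT}(G).$$
*Constructing $H$ takes time $\tilde O(m/\varepsilon)$, and labelling $G$ takes time $\tilde O(m\varepsilon^{-8})$.*

The proof uses two lemmas from Appendix A. Lemma A.2 carries every partition from $H$ to $G$, and Lemma A.3 carries an optimal partition from $G$ to $H$.

*Proof of Theorem 1.* Lemma 4.4 gives the size and the construction time. After rescaling $\varepsilon$, Lemma A.3 gives the first claim, and Lemma A.2 gives the second claim and the labelling time. Hence

$$\mathrm{NC}(G,\Pi')\le(1+\tfrac\varepsilon3)\,\mathrm{NC}(H,\Pi)\le(1+\tfrac\varepsilon3)\,\alpha\,\mathrm{OPT}(H)\le(1+\tfrac\varepsilon3)^2\alpha\,\mathrm{OPT}(G).\qquad∎$$

**Theorem 2.** *The guarantees of Theorem 1 can be achieved in polynomial time by a graph $H$, not necessarily a subgraph of $G$, with $\tilde O(\tau\varepsilon^{-16})+O(k/\varepsilon)$ vertices.*

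*Proof.* Lemma A.4 gives a graph $\hat G$ on $V$ with $\Gamma(\hat G)=O(\Lambda\tau/\varepsilon)$, whose degrees and conductances are within $1\pm O(\varepsilon)$ of those of $G$. Apply Theorem 1 to $\hat G$ and rescale $\varepsilon$. ∎

**Dependence on the graph.** Take an instance of uniform sparsest cut, and add loops to make all degrees equal. For $k=2$, the normalised cut is then proportional to $\mathrm{cut}(X)/(|X||V\setminus X|)$, and $\tau\le\Gamma\le n=N$. A polynomial-time reduction with constant loss to $\tilde O(\Gamma^{o(1)})$ vertices would give, by exhaustive search, a constant-factor approximation in time $2^{n^{o(1)}}$ plus a polynomial. A recent preprint (OpenAI, 2026) shows that every constant-factor approximation is NP-hard. Given that result, no such reduction exists unless NP has randomised algorithms running in time $2^{n^{o(1)}}$. In particular, the size cannot depend on $k$ and $\varepsilon$ alone. Theorems 1 and 2 do not use this preprint.

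## A Supplementary lemmas and proofs

*Proof of Lemma 4.1.* The form $h\mapsto\mathcal E_v(Ph)$ on $\mathcal H$ has trace $\ell_v$, so its norm is at most $\ell_v$. Since $A_{uv}\le\gamma_vd_u$,

$$d_v\mathrm{Var}_v(h)\le2\sum_uA_{uv}(h-Ph)(u)^2+2\mathcal E_v(Ph)\le(4\gamma_v+2\ell_v)\,\mathcal E(h).$$

Expanding $\xi$ in an eigenbasis of $P$ gives $\sum_v\ell_v=2\,\mathbb E\,\mathcal E(P\xi)\le2\tau$. Also $\tau=\sum_{v,u}P(v,u)P(u,v)\le\Gamma$. Thus $\sum_vs_v\le3\Gamma$.

Write $L=D-A=B^{\mathsf T}B$, where $B$ is the weighted incidence matrix. For a standard Gaussian vector $g$, the vector $L^+B^{\mathsf T}g$ has the law of $\xi$. The variable $\mathcal E_v(P\xi)$ is a nonnegative Gaussian quadratic form, so the average of $O(\Lambda)$ independent copies is whp within a factor $2$ of $\ell_v$.

A Laplacian solver (Spielman and Teng, 2014) achieves relative error $\eta$ in the energy norm in time $\tilde O(m\log(1/\eta))$. So whp each copy can be computed in time $\tilde O(m)$ up to an error of energy $1/n$. This changes $\mathcal E_v(P\xi)^{1/2}$ by at most $n^{-1/2}$. If $\bar\ell_v$ is the computed average, take $\hat s_v=\gamma_v+4\bar\ell_v+4/n$. These sum to $O(\Gamma)$, since $\Gamma\ge1$. ∎

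*Proof of Lemma 4.4.* The running time follows from Lemma 4.1.

(1) Every $v\notin F$ has $A_{uv}\le d_u/M$. Condition on the set $T_i$ containing $u$, and treat the loop at $u$ separately. Fact 1 shows that whp the deleted edges at $u$ weigh at most $3\varepsilon d_u$. If $\mathcal E^{\rm del}$ is the energy of the deleted edges, it follows that

$$\mathcal E^{\rm del}(h-Ph)\le6\varepsilon\|h-Ph\|^2\le12\varepsilon\,\mathcal E(h).$$

Now reveal the choices of Step 2 one vertex at a time. Associate with $v$ the form $\sum_uA_{uv}(Ph(u)-Ph(v))^2$, summed over the earlier vertices $u$ placed in the same set. Its norm on $\mathcal H$ is at most $\ell_v\le1/M$. The conditional means sum to at most $\varepsilon\mathcal E(Ph)\le\varepsilon\mathcal E(h)$. By Fact 1, whp $\mathcal E^{\rm del}(Ph)\le3\varepsilon\mathcal E(h)$ for all $h$. Hence $\mathcal E^{\rm del}(h)\le30\varepsilon\mathcal E(h)$. Take $h=1_X$.

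(2) In a good round, the minimum degree falls by at most a factor $1-\varepsilon^2$. The volume grows by at most a factor $1+2\varepsilon^2$, because every edge has an end outside $T$. By induction, their ratio stays below $2N$ for all $q$ rounds, and Lemma 4.3 applies to each round.

(3) In a good round, the new value of $\gamma_v$ is at most $\gamma_v/(1-\varepsilon^2)$ outside $T$, and at most $\rho_v\gamma_v/(1-\varepsilon^2)$ on $T$. On $T$ we have $\rho_v\gamma_v\le1/M$, so by Fact 1 the parameter $\Gamma$ whp grows by a factor $1+O(\varepsilon^2)$. As $\Gamma(G_0)\le\Gamma/(1-3\varepsilon)$, every $G_i$ has parameter $O(\Gamma)$.

So whp $O(M\Gamma)$ vertices of each $T_i$ survive. Since $k/\varepsilon\le|F|\le O(M\Gamma)+k/\varepsilon$ and $qM=K_0\Lambda^8\varepsilon^{-15}$, the bounds follow.

(4) The claim for $G_q$ follows from parts 1 and 2. For $u\in T_i$, the additional degree in $H$ is $\rho_u\sum_{v\in T_i}\rho_vA_{uv}$. Conditionally on the earlier rounds, the sum has mean at most $3\varepsilon d_u$. Its random terms are at most $d_u/M$, because $p_v\ge M\gamma_v(G)$ whenever $p_v<1$. So whp the sum is at most $4\varepsilon d_u$. ∎

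*Proof of Lemma 5.2.* Let $a=\mathbb EU$. We may assume $\mathbb EC<a$. Call $v$ *heavy* if $U_v\not\equiv0$ and $w_v>a/(\theta M)$. By (1), a heavy vertex has

$$f_Z(v)\le\gamma_v\mathrm{vol}_G(Z)/d_v\le a/(Mw_v)<\theta.$$

Put $U_2=\sum_{\rm heavy}U_v$, $U_1=U-U_2$ and $C_1=C-\sum_{\rm heavy}b'_vU_v$. Then $C_1$ is nonnegative and independent of $U_2$, and $C\le C_1+U_2\le C/(1-2\theta)$.

The random terms of $U_1$ are at most $a/(\theta M)$. By Fact 1, whp $U_1\ge b$, where $b=\max\{0,\mathbb EU_1-\theta a\}$. On this event $\mathcal A$, we have $[C:U]\le[C_1+U_2:b+U_2]$.

For fixed $C_1$, the map $z\mapsto[C_1+z:b+z]$ is concave on $[0,\infty)$. Indeed, it equals $1$ if $C_1\ge b$, and $1-(b-C_1)/(b+z)$ otherwise. Jensen's inequality gives

$$\mathbb E\big[1_{\mathcal A}[C:U]\big]\le\frac{\mathbb EC_1+\mathbb EU_2}{b+\mathbb EU_2}\le\frac{\mathbb EC}{(1-2\theta)(1-\theta)a}.\qquad∎$$

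**Lemma A.1.** *In a graph with at least $k/\varepsilon$ vertices, filling a labelling multiplies its cost by at most $1+4\varepsilon$.*

*Proof.* The donor part has at least $1/\varepsilon$ vertices, so the moved vertex carries at most an $\varepsilon$ fraction of its volume. The donor's conductance $\Phi$ becomes at most $(\Phi+\varepsilon)/(1-\varepsilon)\le\Phi+4\varepsilon$. The new singleton has conductance at most $1=\Phi(\emptyset)$. The number of moves equals the number of empty parts, which is at most the original sum of conductances. ∎

**Lemma A.2.** *Suppose the conclusions of Lemma 4.4 hold. For every $k$-partition $\Pi$ of $H$, Steps 3 and 4 of Algorithm 2 take time $\tilde O(m\varepsilon^{-8})$, and whp $\mathrm{NC}(G,\Pi')\le(1+O(\varepsilon))\,\mathrm{NC}(H,\Pi)$.*

*Proof.* By Lemma 4.4, passing from $H$ to $G_q$, and from $G_0$ to $G$, multiplies each conductance by at most $1+O(\varepsilon)$. The $q$ rounds have total loss $1+O(\varepsilon)$ by Lemma 5.3(b). With Lemma A.1, Step 3 has loss $\lambda=1+O(\varepsilon)$.

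Its exceptional event has probability at most $\varepsilon$. By Markov's inequality, one execution has cost at most $(1+3\varepsilon)\lambda\,\mathrm{NC}(H,\Pi)$ with probability at least $\varepsilon$. So whp one of the repetitions does. The total time is $\tilde O(\varepsilon^{-1}\cdot q\cdot m\theta^{-3})$. ∎

**Lemma A.3.** *With probability at least $0.9$, the conclusions of Lemma 4.4 hold and $\mathrm{OPT}(H)\le(1+O(\varepsilon))\,\mathrm{OPT}(G)$.*

*Proof.* Fix an optimal partition of $G$, and an outcome of Steps 1 and 2 of Algorithm 1 satisfying the bounds in the proof of Lemma 4.4(1). By Lemma 5.3(a), restricting the partition to $G_q$ has loss $1+O(\varepsilon)$. It remains to account for the additional edges of $H$.

Let $X$ be a part, and put $a=\mathrm{vol}_G(X)$ and $Y=X\cap V'$. Let $R$ be the weight of the additional edges leaving $Y$. If $Y$ is empty, its conductance is $1$ in both graphs. Otherwise $\Phi_H(Y)\le\Phi_{G_q}(Y)+R/\mathrm{vol}_H(Y)$.

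If $\Phi_G(X)\ge1/4$, then Lemma 4.4(4) gives $R/\mathrm{vol}_H(Y)=O(\varepsilon)\Phi_G(X)$.

If $\Phi_G(X)<1/4$, consider the vertices of $X$ that send at least half of their degree into $X$. They have volume at least $a/2$. Each satisfies $d_v/2\le\gamma_v(G)\,a$, so $d_v/p_v\le2a/M$ whenever $p_v<1$. Apply Fact 1 to their random terms $\rho_vd_v$, in the order of sampling. With Lemma 4.4(4), this shows that whp $\mathrm{vol}_H(Y)\ge a/4$.

The multipliers within one $T_i$ are conditionally independent with mean $1$. So $\mathbb ER=O(\varepsilon)\,\mathrm{cut}_G(X)$ by Lemma 4.4(1). On the preceding event, the expected contribution of $R/\mathrm{vol}_H(Y)$ is again $O(\varepsilon)\Phi_G(X)$.

After filling, we obtain an event $\mathcal A$ of probability at least $1-\varepsilon$, on which Lemma 4.4 holds, with

$$\mathbb E[1_{\mathcal A}\mathrm{OPT}(H)]\le(1+O(\varepsilon))\,\mathrm{OPT}(G).$$

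On $\mathcal A$, Lemma A.2 implies $\mathrm{OPT}(H)\ge(1-K_3\varepsilon)\,\mathrm{OPT}(G)$ for a constant $K_3$. The variable $1_{\mathcal A}\big(\mathrm{OPT}(H)-(1-K_3\varepsilon)\mathrm{OPT}(G)\big)$ is therefore nonnegative, with mean $O(\varepsilon)\,\mathrm{OPT}(G)$. Markov's inequality finishes the proof. ∎

**Lemma A.4.** *In polynomial time one can compute a graph $\hat G$ on $V$ whose degrees and cuts are within $1\pm O(\varepsilon)$ of those of $G$, and for which $\Gamma(\hat G)=O(\Lambda\tau/\varepsilon)$.*

*Proof.* Let $\tau_v=\sum_uP(v,u)P(u,v)$, so that $\sum_v\tau_v=\tau$. Call a step $u\to v$ *steep* if $P(u,v)>\tau_v/\varepsilon$, and let $B$ be the matrix of the steep entries of $P$. Markov's inequality for $u\sim P(v,\cdot)$ gives $d^{\mathsf T}B\le\varepsilon d^{\mathsf T}$ entrywise.

Run the random walk until it has made a step that is not steep. Started at $u$, its endpoint has law $R(u,\cdot)$, where $R=(I-B)^{-1}(P-B)$. Let $R_{uv}$ be the law given that the first step is $u\to v$. This is $R(v,\cdot)$ if the step is steep, and the point mass at $v$ otherwise. Move both ends of every edge in this way:

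$$\hat A_{ab}=\sum_{u,v}A_{uv}R_{vu}(a)R_{uv}(b).$$

This matrix is symmetric and nonnegative.

*Degrees.* We have $\hat d^{\mathsf T}=d^{\mathsf T}R$, which lies between $(1-\varepsilon)d^{\mathsf T}$ and $d^{\mathsf T}/(1-\varepsilon)$.

*Cuts.* Moving an edge changes whether it crosses a cut only if one of its two walks crosses that cut after the first step. Starting from the measure $d$, step $i+1$ uses $a\to b$ with total weight $(d^{\mathsf T}B^i)_aP(a,b)\le\varepsilon^iA_{ab}$. So $\mathrm{cut}(X)$ changes by at most $2\sum_{i\ge1}\varepsilon^i\,\mathrm{cut}(X)$.

*The parameter $\Gamma$.* Each row sum of $B^i$ is at most $\min\{1,\varepsilon^iN\}$. Hence $R(u,b)=O(\Lambda\tau_b/\varepsilon)$ for all $u$ and $b$. Since $R_{vu}(a)\le(I+R)(u,a)$,

$$\hat A_{ab}\le\sum_ud_u\,(I+R)(u,a)\,R(u,b)=O(\Lambda\tau_b/\varepsilon)\,(d_a+\hat d_a).$$

Thus $\gamma_b(\hat G)=O(\Lambda\tau_b/\varepsilon)$, and summing over $b$ proves the claim. ∎
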